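\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Fix}{\mathcal{F}}
\newcommand{\hte}{\hat\theta}
\newcommand{\un}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp mixing threshold for the convergence of the Stochastic
Expectation Maximization algorithm. Application to Langevin sampling
without truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
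Deformable templates, like many mixed effect models, are estimated by a
stochastic EM algorithm which makes one MCMC move per iteration.
Allassonni\`ere and Kuhn stated its almost sure convergence for their
Anisotropic Metropolis Adjusted Langevin Algorithm (AMALA), using geometric
ergodicity, regularity of the kernel in the parameter and a truncation of the
iterates. We determine the mixing rate that convergence really requires. Let
$m$ be the dimension of the sufficient statistic and let the step sizes be
equivalent to $c/k$. We prove that if the samplers mix at rate $n^{-\kappa}$,
on average over the parameter, with $\kappa>cm$, then the algorithm converges
almost surely, without truncation, from almost every initial value. We then
prove that the exponent $cm$ is exact for the AMALA itself. For every $m$, $c$
and tuning, there is a smooth model, with bounded statistic and strongly
concave log-likelihood, in which the AMALA mixes at rate $n^{-cm+o(1)}$ and the
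estimates oscillate forever with positive probability. The convergence theorem
is applied to heavy tailed posteriors and to the deformable template model.
\end{abstract}

\section{Introduction}

In the Bayesian deformable template model of \cite{AAT}, each image of a
population is a noisy and randomly deformed copy of a common template. The
deformations are hidden and of high dimension, which puts the E-step of the EM
algorithm out of reach. The Stochastic Approximation EM (SAEM) algorithm of
\cite{DLM} replaces this step by a running average of simulated sufficient
statistics, and it was shown in \cite{KL,AKT} that one MCMC move per iteration
is enough. Allassonni\`ere and Kuhn \cite{AK} proposed to make this move with
an anisotropic Langevin sampler, the AMALA. Their main theorem states that the
resulting estimates approach the critical points of the likelihood almost
surely.

That theorem follows the scheme of \cite{AMP}, which has three requirements.
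The samplers must be geometrically ergodic with a common drift function, and
this is why the posteriors in \cite{AK} have super-exponential tails. They must
be H\"older continuous in the parameter. Finally, the algorithm must be
restarted whenever it leaves a compact set.

These requirements have since been weakened in several ways. The closest result
to ours is \cite{DDA}, which allows a subgeometric drift condition but keeps
the common drift function, the H\"older continuity and the truncation. In
\cite{FMSV} the field of the stochastic approximation may be discontinuous, the
kernels being still geometrically ergodic and H\"older. In \cite{AV} the
restarts are replaced by expanding projections, and non smooth kernels are
handled by randomizing the step sizes. Stability without truncation is obtained
in \cite{ATV} from drift conditions with an explicit dependence on the
parameter. Biased samplers are studied in \cite{GKDG}, where the almost sure
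results hold on the event that the iterates remain bounded. On the negative
side, an example of \cite{Younes} shows that the iterates of a stochastic
approximation can escape toward parameters at which the chain freezes. None of
these works says how fast the sampler has to mix for the estimates to converge.

Our aim is to answer this question. For step sizes $\gamma_k\sim c/k$ and a
sufficient statistic of dimension $m$, we show that the critical rate is
$n^{-cm}$. Any faster polynomial rate gives almost sure convergence
(Theorem~\ref{th:cv}). This needs no drift function and no continuity of the
kernels, and it needs no truncation if the rate holds on average over all
parameters. No slower rate is sufficient, even for the AMALA with a fixed
tuning, bounded iterates and a strongly concave log-likelihood
(Theorem~\ref{th:sharp}). In particular, no single polynomial rate guarantees
convergence in every dimension. Theorem~\ref{th:cv} also covers other step
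sizes, and its proof gives back the super-exponential case of \cite{AK}
(Corollary~\ref{cor:amala}).

The proof does not use the Poisson equation. Its starting point is that the
M-step can only increase the complete likelihood at the current hidden
variable. It follows that the joint law of the statistic and of the hidden
variable can gain relative entropy only through the contraction of volumes by
the factor $(1-\gamma_k)^m$. This balance is in the spirit of the second law
for systems with feedback \cite{PHS}, and our counterexample is a ratchet which
uses up almost all of the gain. We also borrow weak Poincar\'e inequalities
\cite{RW,ALPW}, the comparison of entropy dissipation with a Dirichlet form
\cite{Miclo}, the free energy view of EM \cite{NH} and the exponential
potential of sequential prediction \cite{CBL}.

Section~\ref{sec:bme} recalls the template model and Section~\ref{sec:mle} the
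general setting and the algorithm. The results are stated in
Section~\ref{sec:theory} and applied to the template model in
Section~\ref{sec:appli}. Section~\ref{sec:concl} concludes, and
Section~\ref{sec:app} contains all the proofs.

\section{Description of the Bayesian Mixed Effect template model}
\label{sec:bme}

In the Bayesian Mixed Effect (BME) template model \cite{AAT,AK}, the images
$y_1,\dots,y_n$ are generated as
\[
y_i=\mathbf K(z_i)\alpha+\sigma\epsilon_i,\qquad
z_i\sim\mathcal N_r(0,\Gamma),\qquad \epsilon_i\sim\mathcal N(0,Id),
\]
all these Gaussian variables being independent. The vector $\alpha$ contains
the coefficients of the template on a family of translates of a kernel $K_p$.
The hidden vector $z_i$ parametrizes linearly a displacement field with $k_g$
control points, so that $r=2k_g$ for planar images. The matrix $\mathbf K(z_i)$
contains the values of the translates of $K_p$ at the displaced pixels. We take
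$K_p$ Gaussian, which makes $\mathbf K$ bounded and real analytic, and we keep
$\sigma$ fixed.

The parameter is $\theta=(\alpha,\Gamma)$. The prior on $\alpha$ is
$\mathcal N(\mu_p,\Sigma_p)$. The prior density of $\Gamma$ is proportional to
$\exp(-a_g\,\mathrm{tr}(\Gamma^{-1}\Sigma_g)/2)(\det\Gamma)^{-a_g/2}$, with
$\Sigma_p$ and $\Sigma_g$ positive definite. Once the priors are included in
the complete likelihood, maximizing the posterior is an instance of the problem
of the next section.

\section{Maximum likelihood estimation}
\label{sec:mle}

\subsection{The incomplete data setting}

The observations are fixed and omitted from the notation. The hidden variable
$z$ belongs to $\R^d$, which carries a $\sigma$-finite measure $\mu$. The
complete likelihood is
\[
f(z;\theta)=\exp L(S(z),\theta),\qquad
L(s,\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle,\qquad\theta\in\Theta,
\]
with $S:\R^d\to\R^m$ measurable. We look for the set $\mathcal L$ of critical
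points of $l(\theta)=\log\int f(z;\theta)\mu(dz)$. Setting
$\Lambda(\eta)=\log\int e^{\langle S,\eta\rangle}d\mu$, we have
$l=\Lambda\circ\phi-\psi$.

Let $\Cv$ be the closed convex hull of the support of $\mu\circ S^{-1}$. We
suppose that $S$ takes its values in $\Cv$, which is always true $\mu$-almost
everywhere. We also suppose that $\Cv$ has a non empty interior; otherwise one
replaces $\R^m$ by the affine hull of $\Cv$. For $s\in\Cv$, let $\hte(s)$ be a
maximizer of $L(s,\cdot)$ and write
\begin{gather*}
\phi_s=\phi(\hte(s)),\qquad f_s=f(\cdot\,;\hte(s)),\qquad
g(s)=\int f_s\,d\mu,\qquad w(s)=-\log g(s),\\
\pi_s(dz)=\frac{f_s(z)}{g(s)}\,\mu(dz),\qquad
\nu(ds,dz)=f_s(z)\,ds\,\mu(dz)=g(s)\,ds\,\pi_s(dz).
\end{gather*}
Thus $\pi_s$ is the posterior distribution and $w=-l\circ\hte$.

\subsection{Description of the sampling method}

At iteration $k$ we use a Markov kernel $\Pi_{k,s}$ which leaves $\pi_s$
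invariant and is measurable in $(s,z)$. In the main example,
$\mu(dz)=\mu_0(z)dz$ with $\mu_0>0$, so that $\pi_s$ has the Lebesgue density
$p_s=f_s\mu_0/g(s)$. The AMALA of \cite{AK}, with tuning
$(\delta,\varepsilon,b)\in(0,\infty)^3$, is the Metropolis Hastings kernel with
proposal
\[
\mathcal N\bigl(z+\delta D_s(z),\ \delta(\varepsilon Id+D_s(z)D_s(z)^T)\bigr),
\qquad D_s=\frac{b\,\nabla\log p_s}{\max(b,|\nabla\log p_s|)}.
\]
More generally, we call \emph{sampler of Gaussian type} a family of Metropolis
Hastings kernels for the densities $p_s$ with the following property: for each
compact $K\subset\Cv$, there is $C$ such that the proposal densities satisfy
\begin{equation}\label{eq:sandwich}
C^{-1}e^{-C|z-z'|^2}\le q_{k,s}(z,z')\le Ce^{-|z-z'|^2/C},
\qquad s\in K,\ k\ge1.
\end{equation}
The AMALA is of Gaussian type because $|D_s|\le b$.

\subsection{Description of the stochastic estimation algorithm}

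Throughout the paper, $(\gamma_k)$ is a non increasing sequence in $(0,1)$ with
$\sum\gamma_k=\infty$. The \emph{untruncated algorithm} starts from
$(s_0,z_0)\in\Cv\times\R^d$ and iterates
\begin{equation}\label{eq:algo}
z_k\sim\Pi_{k,s_{k-1}}(z_{k-1},\cdot),\qquad
s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(z_k),\qquad\theta_k=\hte(s_k).
\end{equation}

Call a probability measure \emph{regular} if it has a bounded density with
respect to $\nu$ and is carried by a compact subset of $\inte\Cv\times\R^d$.
Fix a regular law $\lambda_0$ and an increasing sequence $(\mathcal K_q)$ of
compact sets such that each compact subset of $\Cv$ lies in one of them. The
\emph{truncated algorithm} starts from $\lambda_0$ with $q=0$ and follows
\eqref{eq:algo}. Whenever $s_k\notin\mathcal K_q$, it replaces $(s_k,z_k)$ by
an independent draw from $\lambda_0$ and increases $q$ by one.

\section{Theoretical Properties}
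\label{sec:theory}

\subsection{Mixing rate of the AMALA}

Let $\Pi^*_{k,s}$ be the adjoint of $\Pi_{k,s}$ in $L^2(\pi_s)$ and
$\En_{k,s}(\varphi)=\pi_s(\varphi^2)-\pi_s((\Pi^*_{k,s}\varphi)^2)$. We measure
mixing by a weak Poincar\'e inequality.
\begin{itemize}
\item[\textbf{(S)}] There are numbers $\beta_s(a)\in[0,1]$, measurable in $s$,
such that for all $k\ge1$, $s\in\Cv$, $a>0$ and all bounded $\varphi$,
\[
\Var_{\pi_s}(\varphi)\le a\,\En_{k,s}(\varphi)+\beta_s(a)\|\varphi\|_\infty^2 .
\]
\end{itemize}
For $K\subset\Cv$ we set $\beta_K(a)=\int_K\beta_s(a)g(s)\,ds$. A reversible
kernel $\Pi$ satisfies the inequality with $\beta(a)=O(a^{-\kappa})$ if and
only if $\Var(\Pi^n\varphi)\le Cn^{-\kappa}\|\varphi\|^2_\infty$ (see
\cite{RW,ALPW}). This is what we mean by mixing at rate $n^{-\kappa}$. A
spectral gap corresponds to $\beta(a)=0$ for large $a$.

For the AMALA, the rate can be read on the tails of the target. Let
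$\bn(z)=z/|z|$, and let $\Phi$ be an increasing function.
\begin{itemize}
\item[\textbf{(T)}] For each compact $K\subset\Cv$, there are $C$ and
$\epsilon\in(0,1/2)$ such that
\[
p_s(z)\,e^{\Phi(|z|)}\le C\,p_s(j\bn(z)+\xi)\,e^{\Phi(j)}
\]
for all $s\in K$, $z\ne0$, $|\xi|\le\epsilon$ and all integers
$0\le j\le(|z|-1)_+$.
\end{itemize}
Given $\varsigma>0$, we speak of \emph{exponential tails} if
$\Phi(x)=\varsigma x$ and of \emph{polynomial tails of index $\varsigma$} if
$\Phi(x)=(d+\varsigma)\log(1+x)$. The Gaussian density is of the first kind,
and the Student density with $\varsigma$ degrees of freedom is of the second.
Condition (T) is preserved when the density is multiplied by a function bounded
away from $0$ and $\infty$.

\begin{prop}\label{prop:mix}
Under \emph{(T)}, a sampler of Gaussian type satisfies \emph{(S)}. For $s\in K$
one can take $\beta_s(a)=0$ for $a\ge C'$ in the case of exponential tails, and
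$\beta_s(a)\le C'a^{-\varsigma/2}$ in the case of polynomial tails. The
constant $C'$ depends only on $d$, $\varsigma$ and the constants in \emph{(T)}
and \eqref{eq:sandwich}.
\end{prop}

The proof is in Appendix~\ref{app:mix}.

\subsection{Convergence of the estimated sequence}

Our assumptions on the model are the following.
\begin{itemize}
\item[\textbf{(H1)}] $\Theta$ is an open subset of a Euclidean space, $\psi$
and $\phi$ are $C^1$, and $\phi(\Theta)$ is contained in the interior
$\mathcal O$ of $\{\Lambda<\infty\}$.
\item[\textbf{(H2)}] The maximizer $\hte:\Cv\to\Theta$ exists and is
continuous.
\item[\textbf{(H3)}] The sets $\{s\in\Cv:w(s)\le M\}$ are compact.
\item[\textbf{(H4)}] $\int_\Cv g(s)\,ds<\infty$, and
$g(s)\le C(1+|s|+|\phi_s|)^{-\epsilon}$ on $\Cv$ for some $C,\epsilon>0$.
\end{itemize}
Assumption (H4) is a stronger form of (H3), used only when there is no
truncation. To relate the step sizes to the mixing rate, set
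\[
t_k=\sum_{j=1}^k\log\frac1{1-\gamma_j},\qquad T_k=1+t_k+\log k,\qquad
a_k=\frac1{\gamma_kT_k^2\log^2(k+1)}.
\]
\begin{itemize}
\item[\textbf{(A$_K$)}] $a_k\to\infty$ and
$\sum_k\gamma_kT_k\,e^{mt_k}\beta_K(a_k)<\infty$.
\end{itemize}

Let $\Fix=\{s\in\Cv:\pi_s(S)=s\}$ be the set of fixed points of the EM map. We
say that the algorithm \emph{converges} if $(s_k)$ is bounded, all its limit
points belong to $\Fix$, and $l(\theta_k)$ has a limit. Since
$\partial_\theta l(\hte(s))=\partial_\theta L(\pi_s(S),\hte(s))$ vanishes for
$s\in\Fix$, this implies $\dist(\theta_k,\mathcal L)\to0$, which is the
conclusion of \cite[Theorem~1]{AK}.

\begin{theorem}[Convergence above the threshold]\label{th:cv}
Assume \emph{(H1)}, \emph{(H2)} and \emph{(S)}.
\begin{itemize}
\item[(i)] Under \emph{(H4)} and \emph{(A$_\Cv$)}, the untruncated algorithm
converges almost surely, for $ds\otimes\mu$-almost every $(s_0,z_0)$.
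\item[(ii)] If moreover the sampler is of Gaussian type and $S$ is real
analytic, this holds for every $(s_0,z_0)$.
\item[(iii)] Under \emph{(H3)}, if \emph{(A$_K$)} holds for every compact
$K\subset\Cv$, then almost surely the truncated algorithm restarts finitely
many times and converges.
\end{itemize}
Condition \emph{(A$_K$)} holds in particular when
\begin{equation}\label{eq:threshold}
\gamma_k\sim c/k,\qquad\beta_K(a)=O(a^{-\kappa}),\qquad\kappa>cm,
\end{equation}
and when $\gamma_k=O(k^{-\omega})$ with $\omega>2/3$ and $\beta_K(a)=0$ for
large $a$.
\end{theorem}

\begin{cor}\label{cor:amala}
Assume \emph{(H1)--(H3)}, and let the sampler be the AMALA or any sampler of
Gaussian type. The conclusion of Theorem~\ref{th:cv}(iii) holds in each of the
following cases.
\begin{itemize}
\item[(a)] The tails are polynomial of index $\varsigma$, $\gamma_k\sim c/k$
and $\varsigma>2cm$.
\item[(b)] The tails are exponential and $\gamma_k=O(k^{-\omega})$ with
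$\omega>2/3$.
\item[(c)] The densities $p_s$ are $C^1$, $|S|$ is bounded by a polynomial,
$\gamma_k=O(k^{-\omega})$ with $\omega>1/2$, and for each compact
$K\subset\Cv$
\begin{equation}\label{eq:superexp}
\lim_{|z|\to\infty}\sup_{s\in K}\bn(z)\cdot\nabla\log p_s(z)=-\infty,\qquad
\limsup_{|z|\to\infty}\sup_{s\in K}
\bn(z)\cdot\frac{\nabla p_s(z)}{|\nabla p_s(z)|}<0 .
\end{equation}
\end{itemize}
\end{cor}

These results are proved in Appendices~\ref{app:cv} and~\ref{app:cor}.

\begin{rem}
Case (c) is the setting of \cite{AK}, whose labels we use in this remark. It
covers all their step sizes. Indeed, their (A4) and the weighted
arithmetic-geometric inequality give $\sum\gamma_k^{q}<\infty$ for
$q=p(1+a)/(p+a)<2$, whence $\gamma_k=O(k^{-1/q})$. We do not need their
smoothness assumption (M6), the bound (M7)(i) on the critical values,
(B2)--(B4), or the test on the increments. Removing (B3) matters, because as
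printed it cannot hold together with (B1) on $\R^d$: the target tends to $0$
and the jumps are tight, so $\Pi_sV_2^b$ is unbounded for each $b>0$. In
exchange, we ask for $\phi(\Theta)\subset\mathcal O$, for restarts drawn from a
density, and for (B1) to hold locally uniformly in $s$.
\end{rem}

\subsection{Optimality of the mixing rate}

One could suspect that the dimension in \eqref{eq:threshold} comes from the
proof, or from the great freedom left to the kernels. This is not the case.

\begin{theorem}[Failure below the threshold]\label{th:sharp}
Let $m\ge1$, $c>0$, $\gamma_k=c/(k+c)$, and fix a tuning
$(\delta,\varepsilon,b)$. There is a model with $d=1$ which satisfies
\emph{(H1)--(H4)} and has the following properties.
\begin{itemize}
\item[(i)] The functions $\mu_0>0$ and $S$ are $C^\infty$, $S$ is bounded, and
$l$ is strongly concave on $\Theta=\R^m$.
\item[(ii)] The AMALA satisfies \emph{(S)} with
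$\sup_{s\in\Cv}\beta_s(a)=O(a^{-\kappa})$ for every $\kappa<cm$.
\item[(iii)] From every $(s_0,z_0)$, with positive probability, the sequence
$(\theta_k)$ produced by \eqref{eq:algo} with the AMALA has at least two limit
points. On this event $\dist(\theta_k,\mathcal L)$ does not tend to $0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. In this example $\Cv$ is compact, so
the failure is not a lack of stability. The threshold concerns what the mixing
rate alone can guarantee. Under further assumptions on the kernels, such as
those of \cite{DDA}, slower rates may be enough.

\section{Application to the Bayesian Mixed Effect template model}
\label{sec:appli}

The posterior of the BME model spreads out when $\Gamma$ is large, and a
sampler with a fixed scale slows down. We therefore consider the
\emph{standardized AMALA}, which makes an AMALA move, with a fixed tuning, in
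the variables $(\Gamma^{-1/2}z_i)_{i\le n}$, where $\Gamma$ is the current
estimate.

\begin{cor}\label{cor:bme}
In the BME model, assume that $a_g>2r$ and $\gamma_k=O(k^{-\omega})$ with
$\omega>2/3$. Then the untruncated algorithm with the standardized AMALA
converges almost surely from every initial value.
\end{cor}

For planar images, $a_g>2r$ follows from the condition $a_g\ge4k_g+1$ imposed
in \cite{AK}. No assumption is made on the set of critical points. The proof is
in Appendix~\ref{app:bme}.

\section{Conclusion}
\label{sec:concl}

With step sizes $c/k$, the convergence of the MCMC-SAEM algorithm is guaranteed
when the mixing exponent of the sampler exceeds $cm$, and it is not guaranteed
below this value, even for the AMALA. Above the threshold, geometric ergodicity
and regularity of the kernels are unnecessary, and so is truncation when the
rate holds on average over the parameters. We leave open the case $\kappa=cm$,
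and we do not claim that (A$_K$) is optimal for step sizes $k^{-\omega}$ with
$\omega<1$.

\section{Appendix}
\label{sec:app}

The letter $C$ denotes positive constants which may change from line to line.

\subsection{Proof of Proposition \ref{prop:mix}}
\label{app:mix}

We fix $k$ and $s\in K$ and drop them from the notation.

\subsubsection{Comparison with a random walk}

With the constant of \eqref{eq:sandwich}, let
\[
J(z,z')=C^{-1}e^{-C|z-z'|^2}\min(p(z),p(z')),\qquad
\mathcal J(\varphi)=\frac12\iint J(z,z')(\varphi(z)-\varphi(z'))^2dz\,dz'.
\]
We have $\pi(dz)\Pi(z,dz')\ge J(z,z')\,dz\,dz'$. The kernel $J$ is positive
semidefinite, being the product of two such kernels. Hence, for both signs,
\[
\langle\varphi,(I\pm\Pi)\varphi\rangle_\pi
\ge\frac12\iint J(z,z')(\varphi(z)\pm\varphi(z'))^2dz\,dz'
\ge\mathcal J(\varphi).
\]
Put $\varphi_\pm=(\varphi\pm\Pi\varphi)/2$. Since $\Pi$ is self-adjoint and
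$\varphi=\varphi_++\varphi_-$,
\begin{equation}\label{eq:compar}
\En(\varphi)=2\langle\varphi_+,(I-\Pi)\varphi_+\rangle_\pi
+2\langle\varphi_-,(I+\Pi)\varphi_-\rangle_\pi
\ge2\mathcal J(\varphi_+)+2\mathcal J(\varphi_-)\ge\mathcal J(\varphi).
\end{equation}

\subsubsection{Paths toward the origin}

We use the path method of \cite{DS}. Let $Z\sim\pi$ and
$N=(\lfloor|Z|\rfloor-1)_+$. Let the $\xi_j$ be uniform on the ball
$B(0,\epsilon)$, independent of each other and of $Z$. Set
$Z_j=j\bn(Z)+\xi_j$ for $0\le j\le N$, and $Z_{N+1}=Z$.

For $j\le i$, on the event $\{N=i\}$, the pair $(Z_j,Z_{j+1})$ lies in
$P_j=\{(y,y'):\bigl||y|-j\bigr|\le\epsilon,\ |y-y'|\le3\}$ and has a density
bounded by
\[
C\,\omega_{i,j}\min(p(y),p(y')),\qquad
\omega_{i,j}=e^{\Phi(j)-\Phi(i)}\Bigl(\frac{i+1}{j+1}\Bigr)^{d-1}.
\]
For $j=i$ this is immediate from (T). For $j<i$, the values $z$ of $Z$
compatible with $(y,y')$ form a set of volume at most $C((i+1)/(j+1))^{d-1}$,
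and on this set (T) gives $p(z)\le Ce^{\Phi(j)-\Phi(i)}\min(p(y),p(y'))$.

Let $I_j=\iint_{P_j}\min(p(y),p(y'))(\varphi(y)-\varphi(y'))^2dy\,dy'$. The
sets $P_j$ are disjoint, so $\sum_jI_j\le C\En(\varphi)$ by \eqref{eq:compar}.
As $Z_0$ is independent of $Z$, we have
$\Var_\pi(\varphi)\le\E(\varphi(Z)-\varphi(Z_0))^2$.

For exponential tails, the Cauchy--Schwarz inequality with weights $(1+i-j)^2$
gives
\[
\Var_\pi(\varphi)\le C\sum_jI_j\sum_{i\ge j}(1+i-j)^2\omega_{i,j}
\le C\En(\varphi),
\]
because $\omega_{i,j}\le e^{-\varsigma(i-j)}(1+i-j)^{d-1}$. For polynomial
tails we have $\omega_{i,j}\le1$. Moreover (T) with $j=0$, integrated in $\xi$,
gives $p(z)\le C(1+|z|)^{-d-\varsigma}$. So, for $R\ge1$,
\[
\Var_\pi(\varphi)\le C\sum_{i\le R}(i+1)\sum_{j\le i}I_j
+4\|\varphi\|_\infty^2\Prob(N>R)
\le CR^2\En(\varphi)+CR^{-\varsigma}\|\varphi\|_\infty^2 .
\]
This proves the proposition. \qed

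\subsection{Proof of Theorem \ref{th:cv}}
\label{app:cv}

Let us first check the last assertion. Under \eqref{eq:threshold} we have
$t_k\sim c\log k$ and $a_k=k^{1-o(1)}$, so the general term of the series is at
most $k^{-1+cm-\kappa+o(1)}$. If $\gamma_k=O(k^{-\omega})$ with
$2/3<\omega<1$, then $T_k=O(k^{1-\omega})$ and $a_k\to\infty$.

Multiplying $f$ by a constant, we may assume that $w\ge1$. We treat two cases
together.
\begin{itemize}
\item In the \emph{global case}, used for (i), we set $K=K'=\Cv$.
\item In the \emph{local case}, used for (iii), we set $K=\{w\le M\}$ for some
$M$, and $K'=\{s\in\Cv:\dist(s,K)\le1\}$. Both sets are compact.
\end{itemize}
In both cases,
\begin{equation}\label{eq:both}
\nu_K:=\int_Kg(s)\,ds<\infty,\qquad
\log(2+|s|+|\phi_s|)\le Cw(s)\quad\text{on }K'.
\end{equation}
By (H1) and (H2), for each compact $B\subset\Cv$ there are $\epsilon_B,C_B>0$
such that
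\begin{equation}\label{eq:expmom}
\pi_s\bigl(e^{\epsilon_B|S-s|}\bigr)\le e^{C_B},\qquad s\in B.
\end{equation}

Until Section~\ref{app:end}, the recursion \eqref{eq:algo} is started at a time
$n_0\ge1$ from a regular law carried by $K\times\R^d$, whose density is at most
$M_0$, with $M_0\ge1$. Note that $s_k\in\inte\Cv$ for all $k$. We let
$\zeta=\inf\{k\ge n_0:s_k\notin K\}$. The constants may depend on $K$ and on
the initial law, but not on $n_0$.

\subsubsection{The entropy balance}

We say that a random pair $X$ has density $v$ \emph{on} an event $A$ if
$\Prob(A,\,X\in\cdot\,)=v\nu$. We write $\Ent(v)=\int v\log v\,d\nu$. If $A$ is
determined at time $k-1$ and $(s_{k-1},z_{k-1})$ has density $v$ on $A$, then
$(s_{k-1},z_k)$ has on $A$ the density
\begin{equation}\label{eq:sample}
\bar v(s,\cdot)=\Pi_{k,s}^*v(s,\cdot).
\end{equation}
The next lemma describes the effect of the other two steps of the algorithm.

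\begin{lemma}\label{lem:M}
Let $s'=(1-\gamma_k)s+\gamma_kS(z)$. Then $f_{s'}(z)\ge f_s(z)$. If
$(s_{k-1},z_k)$ has density $v$ on some event, then $(s_k,z_k)$ has on that
event a density $v'$ such that $v'(s',z)\le(1-\gamma_k)^{-m}v(s,z)$. In
particular, $\Ent(v')\le\Ent(v)+m(t_k-t_{k-1})$ when both entropies are
defined.
\end{lemma}

\begin{proof}
The function $u(x)=L(x,\hte(s'))-L(x,\hte(s))$ is affine, with $u(s)\le0$ and
$u(s')\ge0$. Hence $u(S(z))\ge0$, which is the first claim. For fixed $z$, the
map $s\mapsto s'$ has Jacobian $(1-\gamma_k)^m$. Therefore
$v'(s',z)=(1-\gamma_k)^{-m}v(s,z)f_s(z)/f_{s'}(z)$ on its range, and $v'=0$
elsewhere. The entropy bound follows by taking logarithms and expectations.
\end{proof}

Thus the recursion preserves absolute continuity with respect to $\nu$. On any
event, the densities of $(s_{k-1},z_k)$ and of $(s_k,z_k)$ are at most
\[
M_k=M_0e^{mt_k}.
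\]

\begin{lemma}\label{lem:one}
Let $\Pi$, $\pi$ and $\beta$ satisfy the inequality of \emph{(S)}. Let
$v\ge0$ be bounded, $\bar v=\Pi^*v$, and let $Y>0$ satisfy $\pi(Y)\le1$. For
$R\ge1$ and $a>0$,
\[
\pi\bigl(\bar v\min(\log Y,R)\bigr)\le18R\,\Bigl(
a\,\bigl[\pi(v\log v)-\pi(\bar v\log\bar v)\bigr]+\beta(a)\|v\|_\infty\Bigr).
\]
\end{lemma}

\begin{proof}
If $h\ge0$ is a bounded random variable with mean $\bar h$, then
$\log x\le x-1$ gives
\[
\E(h\log h)-\bar h\log\bar h\ge2\sqrt{\bar h}\,\bigl(\sqrt{\bar h}-\E\sqrt h\bigr)
\ge\Var(\sqrt h).
\]
Apply this to $v$ under $\Pi^*(z,\cdot)$ and integrate in $z$. We get
$\En(\sqrt v)\le\pi(v\log v)-\pi(\bar v\log\bar v)$, as in \cite{Miclo}. By
Jensen's inequality, $\Var_\pi(\sqrt{\bar v})\le\Var_\pi(\sqrt v)$. In view of
(S), it remains to bound the left hand side by $18R\Var_\pi(\sqrt{\bar v})$. By
homogeneity, we may assume for this that $\pi(\bar v)=1$.

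For $x\ge0$ and $0<y\le e^R$ we have $x\log y-y+1\le9R(\sqrt x-1)^2$. Indeed,
if $x\le4$, the left hand side is at most
$x\log x-x+1\le(x-1)^2\le9(\sqrt x-1)^2$. If $x>4$, it is at most
$Rx+1\le5R(\sqrt x-1)^2$. Take $x=\bar v$ and $y=\min(Y,e^R)$, and integrate.
The result follows from $\pi(y)\le1$ and
$\pi((\sqrt{\bar v}-1)^2)=2-2\pi(\sqrt{\bar v})\le2\Var_\pi(\sqrt{\bar v})$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $Y_k(s,z)>0$ be measurable functions with $\pi_s(Y_k(s,\cdot))\le1$. There
is a sequence $\chi_n\to0$, independent of $n_0$, such that for $n\ge n_0$ and
all stopping times $\sigma\ge n$ and $\tau\le\zeta$,
\[
\sum_k\gamma_k\Bigl(\E\bigl[\un_{\sigma<k\le\tau}
\log Y_k(s_{k-1},z_k)\bigr]\Bigr)_+\le\chi_n .
\]
\end{lemma}

\begin{proof}
The event $A_k=\{\sigma<k\le\tau\}$ is determined at time $k-1$, and it is
empty for $k\le n$. Let $v_k$ and $\bar v_k$ be the densities of
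$(s_{k-1},z_{k-1})$ and $(s_{k-1},z_k)$ on $A_k$. They are bounded and vanish
for $s\notin K$, so their entropies are finite and at least $-\nu_K$. By
\eqref{eq:sample} and Jensen's inequality,
$\mathcal D_k=\Ent(v_k)-\Ent(\bar v_k)\ge0$. We pass from $\bar v_k$ to
$v_{k+1}$ in three operations.

First, we subtract the density of $(s_{k-1},z_k)$ on
$A_k\setminus A_{k+1}\subset\{\tau=k\}$. For $0\le y\le x$,
\[
(x-y)\log(x-y)-x\log x\le-y\log y\le2y\log k+k^{-2}.
\]
So $\Ent$ increases by at most $2\Prob(\tau=k)\log k+\nu_Kk^{-2}$.

Second, we replace $s_{k-1}$ by $s_k$. By Lemma~\ref{lem:M}, $\Ent$ increases
by at most $m(t_k-t_{k-1})$.

Third, we add the density of $(s_k,z_k)$ on
$A_{k+1}\setminus A_k\subset\{\sigma=k\}$. The sum is at most $M_k$, so by
convexity $\Ent$ increases by at most $(1+\log M_k)\Prob(\sigma=k)$.

Adding up these bounds, we obtain
\begin{equation}\label{eq:budget}
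\sum_{j\le k}\mathcal D_j\le3\nu_K+2\log k+mt_k+1+\log M_k\le CT_k .
\end{equation}
Now apply Lemma~\ref{lem:one} for each $s$ and integrate against $g(s)ds$ on
$K$. For $R\ge1$ and $a>0$,
\begin{equation}\label{eq:onestep}
\E[\un_{A_k}\log Y_k]\le18R\bigl(a\mathcal D_k+M_k\beta_K(a)\bigr)
+\E[\un_{A_k}(\log Y_k-R)_+].
\end{equation}
Take $a=a_k$ and $R=(m+1)T_k$, and multiply by $\gamma_k$. Since
$(\log Y-R)_+\le e^{-R}Y$, the last term is at most
$\nu_KM_ke^{-R}\le Ck^{-2}$. The term containing $\beta_K$ is summable by
(A$_K$). The remaining term is $C\mathcal D_k/(T_k\log^2(k+1))$. As
$(\gamma_k)$ is non increasing, we have $T_{2k}\le2T_k$. So, by
\eqref{eq:budget}, the sum of this term over $2^i\le k<2^{i+1}$ is at most
$C(i+1)^{-2}$. Only the indices $k>n$ contribute, and the lemma follows.
\end{proof}

\subsubsection{A Lyapunov function}

For $\eta\in\mathcal O$ and $s\in\Cv$, let
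\[
G_\eta(s)=\langle s,\eta\rangle-\Lambda(\eta)-L(s,\hte(s)),\qquad
G(s)=\Lambda^*(s)-L(s,\hte(s)),
\]
where $\Lambda^*$ is the convex conjugate of $\Lambda$. It is finite on
$\inte\Cv$ \cite[Theorem~9.1]{BN}, so $G$ is continuous there. Clearly
$G_\eta\le G$. The concave function $\eta\mapsto G_\eta(s)$ has the value
$w(s)$ and the gradient $s-\pi_s(S)$ at $\eta=\phi_s$. Hence $G\ge w$, with
equality on $\Fix$. Also $\Fix\subset\inte\Cv$, since the law of $S$ under
$\pi_s$ is not carried by a hyperplane.

Fix $p\in(1,2]$ such that
\begin{equation}\label{eq:p}
\gamma_kT_k^{\,p}\to0 .
\end{equation}
Under (A$_K$) one can take $p=2$.

\begin{lemma}\label{lem:W}
There are an integer $n_1$, functions $W_k$ on $\Cv$, and positive numbers
$\epsilon_k\to0$ with $\sum\gamma_k\epsilon_{k-1}<\infty$, such that the
following holds for $k\ge n_1$.
\begin{itemize}
\item[(a)] $0\le W_k\le G$ on $\Cv$, and $w\le(1+\epsilon_k)W_k$ on $K'$.
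\item[(b)] There is $Y_k>0$ with $\pi_s(Y_k(s,\cdot))=1$ such that, for
$s\in\inte\Cv$ and $s'=(1-\gamma_k)s+\gamma_kS(z)$,
\[
W_k(s')\le(1-\gamma_k)W_{k-1}(s)+\gamma_kw(s)+\gamma_k\log Y_k(s,z).
\]
In the local case, $\log Y_k(s,z)\le C(1+|S(z)|)$ for $s\in K$.
\item[(c)] Each point of $K\setminus\Fix$ has a neighbourhood in $\Cv$ on which
$W_k-w$ is bounded below by a positive constant, for all large $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal O_0=\mathcal O$ in the global case. In the local case, let
$\mathcal O_0$ be an open neighbourhood of $\{\phi_s:s\in K'\}$ which is
relatively compact in $\mathcal O$. We define a discrete probability $\rho$
made of three parts of mass $1/3$.

The first part charges every point of a dense sequence of $\mathcal O_0$. The
second is carried by an extra symbol $\star$, for which we set $G_\star=1$. For
the third, let $N\ge1$ be an integer. Cut the compact set
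$\{s\in K':|s|+|\phi_s|\le N\}$ into at most $CN^{3m}$ compact cells of
diameter at most $N^{-2}$. In each cell, pick a point $\tilde s$ at which $w$
is largest, and give $\phi_{\tilde s}$ a mass at least $N^{-3m-2}/C$. We then
set
\[
\delta_k=(2+t_k)^{-p},\qquad
W_k(s)=\delta_k\log\sum_\eta\rho(\eta)\,e^{G_\eta(s)/\delta_k}.
\]
Note that $W_k\ge G_\eta+\delta_k\log\rho(\eta)$ for every $\eta$.

(a) We have $W_k\le G$, and $\eta=\star$ gives $W_k\ge1-\delta_k\log3\ge0$. Let
$s\in K'$ and $N=\lceil1/\delta_k+|s|+|\phi_s|\rceil$, and let $\tilde s$ be
the point picked in a cell of $s$. Since $\hte(\tilde s)$ maximizes
$L(\tilde s,\cdot)$,
\[
w(\tilde s)-G_{\phi_{\tilde s}}(s)=L(s,\hte(s))-L(s,\hte(\tilde s))
\le\langle s-\tilde s,\phi_s-\phi_{\tilde s}\rangle\le2/N .
\]
Using $w(\tilde s)\ge w(s)\ge1$ and \eqref{eq:both}, we get
\[
W_k(s)\ge w(s)-C\delta_k(1+\log N)\ge\bigl(1-C\delta_k\log(1/\delta_k)\bigr)w(s).
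\]
This gives (a) for large $k$, with $\epsilon_k=2C\delta_k\log(1/\delta_k)$.
Since $\gamma_k\le t_k-t_{k-1}\le t_1$ and $p>1$, the series
$\sum\gamma_k\epsilon_{k-1}$ converges by comparison with an integral.

(b) Write $\gamma=\gamma_k$. Let
$Y^\eta=\exp(\langle S(z),\eta-\phi_s\rangle-\Lambda(\eta)+\Lambda(\phi_s))$
and $Y^\star=1$. These functions have mean $1$ under $\pi_s$. From
$L(s',\hte(s'))\ge L(s',\hte(s))$ we obtain
\[
G_\eta(s')\le(1-\gamma)G_\eta(s)+\gamma w(s)+\gamma\log Y^\eta .
\]
This also holds for $\eta=\star$, because $w\ge1$. Let
$\mathcal Z=\sum_\eta\rho(\eta)e^{(1-\gamma)G_\eta(s)/\delta_k}$, which is
finite, and
\[
Y_k=\mathcal Z^{-1}\sum_\eta\rho(\eta)e^{(1-\gamma)G_\eta(s)/\delta_k}\,Y^\eta .
\]
(On the boundary of $\Cv$ we put $Y_k=1$.) By \eqref{eq:p}, $\gamma\le\delta_k$
for large $k$. Jensen's inequality for $x\mapsto x^{\gamma/\delta_k}$ then
gives $W_k(s')\le\delta_k\log\mathcal Z+\gamma w(s)+\gamma\log Y_k$. Next,
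$e^t(2+t)^{-p}$ is non decreasing for $t\ge0$, so
$(1-\gamma)\delta_{k-1}\le\delta_k$. A second use of Jensen's inequality gives
$\delta_k\log\mathcal Z\le(1-\gamma)W_{k-1}(s)$. In the local case, the bound
on $\log Y_k$ comes from the relative compactness of $\mathcal O_0$.

(c) If $s^*\in K\setminus\Fix$, the gradient of $\eta\mapsto G_\eta(s^*)$ at
$\phi_{s^*}$ is not zero. So some $\eta$ with $\rho(\eta)>0$ satisfies
$G_\eta(s^*)>w(s^*)$. We conclude by the continuity of $G_\eta-w$ and
$\delta_k\to0$.
\end{proof}

\subsubsection{Convergence on the event $\{\zeta=\infty\}$}
\label{app:onzeta}

Let $c_k=\prod_{j>k}(1+\gamma_j\epsilon_{j-1})$. Increase $n_1$ so that
$c_k\le2$ and $\epsilon_k\le1$ for $k\ge n_1$, and suppose that $n_0\ge n_1$.
Set $X_k=c_kW_k(s_k)$ and $\Xi_k=(1+\epsilon_k)W_k(s_k)-w(s_k)$. On
$\{k\le\zeta\}$, Lemma~\ref{lem:W} gives $\Xi_{k-1}\ge0$ and
\[
X_k\le X_{k-1}-\gamma_k\Xi_{k-1}+c_k\gamma_k\log Y_k(s_{k-1},z_k).
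\]
The variable $X_{n_0}$ is bounded, because the initial law is regular. By
Lemma~\ref{lem:noise}, for bounded stopping times $\tau\ge\sigma\ge n\ge n_0$,
\begin{equation}\label{eq:amart}
\E X_{\tau\wedge\zeta}+\E\sum_{\sigma<k\le\tau\wedge\zeta}\gamma_k\Xi_{k-1}
\le\E X_{\sigma\wedge\zeta}+2\chi_n .
\end{equation}
So the non negative sequence $(X_{k\wedge\zeta})$ is bounded in $L^1$. Along
the directed set of bounded stopping times, the upper and lower limits of
$\E X_{\tau\wedge\zeta}$ differ by at most $2\chi_n$ for every $n$, so they are
equal. An adapted sequence with these two properties converges almost surely
\cite{AEI}. Hence, on $\{\zeta=\infty\}$, $W_k(s_k)$ has a finite limit. By
Lemma~\ref{lem:W}(a) and (H3), the sequence $(s_k)$ is bounded on this event.

Let $s^*\in K\setminus\Fix$, and let $B$ be a closed ball of $\Cv$ centred at
$s^*$ to which Lemma~\ref{lem:W}(c) applies. By \eqref{eq:amart},
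$\sum_k\gamma_k\Prob(k\le\zeta,\,s_{k-1}\in B)<\infty$. By \eqref{eq:expmom},
we may apply Lemma~\ref{lem:noise} to the function
$\exp\{\un_B(s)(\epsilon_B|S(z)-s|-C_B)\}$. Since
$|s_k-s_{k-1}|=\gamma_k|S(z_k)-s_{k-1}|$, we find that
\[
\sum_k\un_B(s_{k-1})\bigl(\gamma_k+|s_k-s_{k-1}|\bigr)<\infty
\qquad\text{a.s. on }\{\zeta=\infty\}.
\]
As $\sum\gamma_k=\infty$, the sequence is outside $B$ infinitely often. Each
passage from the ball of half radius to the complement of $B$ adds at least
half the radius to the above sum. So the smaller ball is visited finitely many
times. Countably many such balls cover $K\setminus\Fix$, hence all limit points
of $(s_k)$ are in $\Fix$.

It follows that $G(s_k)-w(s_k)\to0$. By Lemma~\ref{lem:W}(a), $w(s_k)$ has the
same limit as $W_k(s_k)$. The algorithm therefore converges almost surely on
$\{\zeta=\infty\}$.

\subsubsection{End of the proof}
\label{app:end}

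\emph{Proof of (i).} In the global case $\zeta=\infty$. Suppose that the law of
$(s_k,z_k)$ is absolutely continuous with respect to $\nu$ at some time. It is
then so at a time $n_0\ge n_1$. Since the boundary of $\Cv$ is negligible, the
law at time $n_0$ is a countable mixture of regular laws, and
Section~\ref{app:onzeta} gives almost sure convergence. An initial law
equivalent to $\nu$ yields (i).

\medskip
\emph{Proof of (ii).} As long as the chain stays at a point $z$, the statistic
stays in a compact segment. By \eqref{eq:sandwich}, the acceptance probability
is then bounded below. So infinitely many proposals are accepted, almost
surely.

Consider the event that the first $m+1$ acceptances occur at prescribed times,
the last one being $k$. On this event the accepted points $x_1,\dots,x_{m+1}$
have a joint Lebesgue density. Moreover $z_k=x_{m+1}$ and
$s_k=u_0+\sum_{i=1}^{m+1}u_iS(x_i)$, for a deterministic vector $u_0$ and
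deterministic numbers $u_i>0$. The directional derivatives of $S$, taken at all
points, span $\R^m$, since $\Cv$ has an interior. So the map
$(x_1,\dots,x_m)\mapsto\sum_{i\le m}u_iS(x_i)$ is a submersion at some point,
hence almost everywhere by analyticity. Therefore $(s_k,z_k)$ has a density on
this event, and the proof of (i) applies.

\medskip
\emph{Proof of (iii).} Let $G_0$ be the maximum of $G$ over the values of $s$
in the support of $\lambda_0$. Take $K=\{w\le16G_0\}$, which contains these
values, and start \eqref{eq:algo} from $\lambda_0$ at a time $n_0\ge n_1$. If
$\zeta<\infty$ and $s_\zeta\in K'$, then $X_\zeta\ge w(s_\zeta)/2\ge8G_0$. By
\eqref{eq:amart}, this event has probability at most
$(2G_0+2\chi_{n_0})/(8G_0)$. By \eqref{eq:expmom} and \eqref{eq:p},
\[
\Prob(k\le\zeta,\ |s_k-s_{k-1}|>1)\le CM_ke^{-\epsilon_K/\gamma_k}\le Ck^{-2}.
\]
Hence $\Prob(\zeta=\infty)\ge1/2$ for large $n_0$. The $q$-th restart occurs at
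a time at least $q$, and $K\subset\mathcal K_q$ for large $q$. So every restart
of large rank is the last one with conditional probability at least $1/2$, and
there are finitely many restarts almost surely.

After the last restart (or from the beginning if there is none), the algorithm
is a trajectory of \eqref{eq:algo} started from $\lambda_0$ which stays in
$\{w\le M\}$ for some integer $M$. For each starting time and each $M$, we
decompose the law at a later time into regular laws as in (i).
Section~\ref{app:onzeta} then shows that almost all such trajectories converge.
\qed

\subsection{Proof of Corollary \ref{cor:amala}}
\label{app:cor}

Cases (a) and (b) follow from Proposition~\ref{prop:mix} and
Theorem~\ref{th:cv}(iii). Consider case (c), where we may assume $\omega<1$.
Fix a compact set $K$. All the estimates below are uniform in $s\in K$ and $k$.
The densities $p_s$ are bounded away from $0$ and $\infty$ on bounded sets.

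\subsubsection{Spectral gap}

By the second part of \eqref{eq:superexp}, there is $\epsilon\in(0,1/2)$ such
that, for large $|z|$ and $|\xi|\le\epsilon$, the density increases along the
segment from $z$ to $z-\bn(z)+\xi$. Thus
\begin{equation}\label{eq:cone}
p_s\ge p_s(z)\quad\text{on }B(z-\bn(z),\epsilon).
\end{equation}
By the first part, $p_s(z)e^{|z|}$ decreases along rays outside a ball. For
large $j\le|z|-1$, this gives
$p_s(j\bn(z)+\xi)\ge p_s((j+1)\bn(z))\ge e^{|z|-j-1}p_s(z)$. For bounded $j$ we
use $p_s(z)\le Ce^{-|z|}$. So the tails are exponential, and $\beta_K(a)=0$ for
some $a$ by Proposition~\ref{prop:mix}.

\subsubsection{Moments of the statistic}

Let $V_s=(f_s\mu_0)^{-1/2}$. We obtain a drift inequality by the argument of
\cite{JH}, also used in \cite{Atchade,AK}. With $\varrho=p_s(z')/p_s(z)$,
\[
\frac{\Pi_{k,s}V_s(z)}{V_s(z)}-1=\int\min\bigl(q_{k,s}(z,z'),
\varrho\,q_{k,s}(z',z)\bigr)\,(\varrho^{-1/2}-1)\,dz'.
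\]
For each $A$, the volume of $\{z'\in B(z,A):|\log\varrho|\le A\}$ tends to $0$
as $|z|\to\infty$. This follows from the first part of \eqref{eq:superexp}, in
polar coordinates. The contribution of $\{\varrho<1\}$ is at most
$C\int_{\varrho<1}\varrho^{1/2}e^{-|z-z'|^2/C}dz'$, so it is bounded and tends
to $0$. By \eqref{eq:cone}, we have $\varrho\ge4$ on $B(z-\bn(z),\epsilon)$,
apart from a set of vanishing volume. So the contribution of $\{\varrho\ge1\}$
is below a negative constant for large $|z|$. Hence
$\Pi_{k,s}V_s\le\lambda V_s+C$ for some $\lambda<1$.

No common drift function is needed, because Lemma~\ref{lem:M} gives
$V_{s_k}(z_k)\le V_{s_{k-1}}(z_k)$. By induction,
$\E[\un_{k\le\zeta}V_{s_{k-1}}(z_k)]\le C$. Since $V_s(z)\ge e^{|z|/2}/C$, all
the moments of $\un_{k\le\zeta}|S(z_k)|$ are bounded, uniformly in $k$ and
$n_0$.

\subsubsection{Step sizes}

The proof of Theorem~\ref{th:cv}(iii) uses (A$_K$) in two places. The first is
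\eqref{eq:p}, which holds here for $1<p<\omega/(1-\omega)$. The second is
Lemma~\ref{lem:noise}, which is applied only to functions such that
$\log Y_k\le C(1+|S|)$ for $s\in K$.

For such functions, we use \eqref{eq:onestep} with $a$ fixed so that
$\beta_K(a)=0$, and with $R=k^{\omega-1/2}$. The last term is $O(k^{-2})$ by
the moment bounds. By \eqref{eq:budget}, the sum of $\gamma_kR\mathcal D_k$
over $2^i\le k<2^{i+1}$ is at most $C2^{-i/2}2^{i(1-\omega)}$, which is
summable in $i$. So Lemma~\ref{lem:noise} holds, and the proof is complete.
\qed

\subsection{Proof of Theorem \ref{th:sharp}}
\label{app:sharp}

The posterior will consist of a row of narrow wells of decreasing mass. The
chain can easily jump between wells $j$ and $j+1$ only when one coordinate of
$s$ is very close to its value in well $j$. This coordinate of $S$ changes sign
in well $j+1$, so the passage closes soon after it has been used. The $m$
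coordinates play this role in turn.

\subsubsection{Construction of the model}

Let $j_0$ be a large integer and $\sigma_b^2=\delta(\varepsilon+b^2)$. Set
$\tau_j=j^{3/2}$, $h_j=j^{1/4}$ and, for $j\ge j_0$,
\[
\epsilon_j=e^{\tau_{j-m}-\tau_j+2h_j},\qquad
\varrho_j=\epsilon_je^{2h_j/c},\qquad Q_j=e^{-\tau_j/c}/\varrho_j .
\]
Define $\Delta_j>\delta b$ and $Q'_j$ by
\[
Q_j=\exp\Bigl(-\frac{(\Delta_j-\delta b)^2}{2\sigma_b^2}\Bigr),\qquad
Q'_j=\exp\Bigl(-\frac{(\Delta_j+\delta b)^2}{2\sigma_b^2}\Bigr).
\]
The positions and heights of the wells are given by $x_{j_0}=2j_0$,
$x_{j+1}=x_j+\Delta_j$, $H_{j_0}=1$ and $H_{j+1}=\varrho_jH_j$. We have
$H_j\ge e^{-m\tau_j}$ and, as $j\to\infty$,
\begin{equation}\label{eq:scales}
\log\frac1{\varrho_j}\asymp j^{1/2},\quad
\log\frac{Q_j}{Q'_j}\asymp j^{3/4},\quad
\log\frac1{Q'_j}\sim\frac{\Delta_j^2}{2\sigma_b^2}\sim\frac{\tau_j}c,\quad
\log\frac1{H_j}\sim m\tau_j .
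\end{equation}
Let $i_j\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$. Starting from any
$e_{j_0}\in\{-1,1\}^m$, let $e_{j+1}$ be obtained from $e_j$ by changing the
sign of coordinate $i_j$. Put $y_j(s)=1-e_j^{i_j}s^{i_j}$, which lies in
$[0,2]$ for $s\in[-1,1]^m$.

We take $\phi(\theta)=\theta$ and $\psi(\theta)=m|\theta|^2$, so that
$\hte(s)=s/(2m)$. We choose $C^\infty$ functions $\mu_0:\R\to(0,2]$ and
$S:\R\to[-1,1]^m$, together with disjoint sets
$A_j,B_j\subset[x_j,x_j+1/j]$, each of measure at least $1/(4j)$. Writing
$U_j=A_j\cup B_j$ and $N=\R\setminus\bigcup_jU_j$, we require the following.
\begin{enumerate}
\item On $U_j$, $H_j\le\mu_0\le2H_j$ and $|S-e_j|_\infty\le e^{-j}$.
\item For every $s$, the derivative
$(\log p_s)'=(\log\mu_0)'+\langle s,S'\rangle/(2m)$ equals $-b$ on $A_j$ and
$3b-2b\,y_j(s)/\epsilon_j$ on $B_j$.
\item $\mu(N\cap\{|z|\ge R\})\le e^{-R^3}$ for all $R\ge0$.
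\end{enumerate}
These requirements are compatible. Since $y_j$ is affine, the second one only
prescribes constant slopes for $\log\mu_0$ and $S$ on $A_j$ and on $B_j$. A
rounded sawtooth with enough teeth has any prescribed slope outside a set of
arbitrarily small measure, while staying in an arbitrarily short interval. We
use such functions on the two halves of each well, and put the rounded and
steep parts in $N$. Outside the wells, we let $\mu_0$ fall as quickly and as
low as the third requirement demands.

The measure $\mu$ is finite and $S$ is bounded. The compact set $\Cv$ contains
all the $e_j$, since the sequence $(e_j)$ is periodic, so it has an interior.
Hence (H1)--(H4) hold. The Hessian of $\Lambda$ is at most $m\,Id$, so $l$ is
strongly concave. This proves (i).

\subsubsection{Transition probabilities}

Let $\Pi_s$ be the AMALA kernel. Its density off the diagonal is
\[
\min\bigl(q_s(z,z'),\ q_s(z',z)\,p_s(z')/p_s(z)\bigr),
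\qquad\text{where}\quad p_s(z')/p_s(z)\asymp\mu_0(z')/\mu_0(z).
\]
The drift $D_s$ equals $-b$ on $A_j$. On $B_j$, it equals $b$ if
$y_j(s)\le\epsilon_j$ and $-b$ if $y_j(s)\ge2\epsilon_j$. A point of $U_j$ and
a point of $U_{j+1}$ are at distance $\Delta_j+O(1/j)$, and $\Delta_j=o(j)$. So
the proposal density from either one to the other is at most $CQ_j$. It is of
order $Q_j$ if the drift has modulus $b$ and points toward the other point, and
of order $Q'_j$ if it has modulus $b$ and points away.

For $z\in U_j$ and $s\in\Cv$ we deduce the following bounds, in which $C$ does
not depend on $j_0$ and $U_{j_0-1}=\emptyset$.
\begin{itemize}
\item[(P1)] $\Pi_s(z,U_{j+1})\le C\varrho_jQ_j$ and
$\Pi_s(z,U_{j-1})\le CQ_{j-1}$.
\item[(P2)] If $y_{j-1}(s)\ge2\epsilon_{j-1}$, then
$\Pi_s(z,U_{j-1})\le CQ'_{j-1}/\varrho_{j-1}$.
\item[(P3)] $\Pi_s(z,B_j)\ge1/(Cj)$. If $z\in B_j$ and $y_j(s)\le\epsilon_j$,
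then $\Pi_s(z,A_{j+1})\ge\varrho_jQ_j/(Cj)$.
\item[(P4)] The probability of moving out of $U_{j-1}\cup U_j\cup U_{j+1}$ is
at most $e^{-2\tau_j/c}$.
\end{itemize}
To see (P4), note that a proposal at distance more than $3\Delta_j/2$ has
probability at most $e^{-(9/4+o(1))\tau_j/c}$. The other points to consider lie
in $N\cap[j,\infty)$, and the chain moves there with probability at most
$Ce^{-j^3}/H_j$.

Finally, a move inside $U_j$ has probability at most $C/j$. So
$\Pi_s(z,\{z\})\ge1/2$ on $U=\bigcup_jU_j$ when $j_0$ is large.

\subsubsection{Proof of the mixing rate}

In this paragraph the constants may depend on $j_0$, but not on $s$. By
reversibility and the last observation,
\[
\En(\varphi)=\int\pi_s(dz)\Var_{\Pi_s(z,\cdot)}(\varphi)
\ge\frac12\int_U\pi_s(dz)\int\Pi_s(z,dz')(\varphi(z')-\varphi(z))^2 .
\]
The measure $\pi_s(dz)\Pi_s(z,dz')$ has, off the diagonal, a density at least
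$H_j/C$ on $A_j\times U_j$, at least $H_{j+1}Q'_j/C$ on $A_j\times A_{j+1}$,
and at least $e^{-Cz'^2}p_s(z')/C$ on $A_{j_0}\times\R$. Let $\varphi_j$ be the
Lebesgue average of $\varphi$ on $A_j$. Jensen's inequality gives
\begin{gather*}
\int_{U_j}(\varphi-\varphi_j)^2d\pi_s\le Cj\,\En(\varphi),\qquad
H_{j+1}(\varphi_{j+1}-\varphi_j)^2\le\frac{Cj^2}{Q'_j}\,\En(\varphi),\\
\int_{|z|\le R}(\varphi-\varphi_{j_0})^2d\pi_s\le Ce^{CR^2}\En(\varphi).
\end{gather*}
Since $(H_j)$ decreases, the first two bounds and \eqref{eq:scales} show that
the integral of $(\varphi-\varphi_{j_0})^2$ over $\bigcup_{j\le J}U_j$ is at
most $e^{(1+o(1))\tau_J/c}\En(\varphi)$. Choose $R$ with $CR^2=\tau_J/c$. The
points which lie neither in these wells nor in $[-R,R]$ have mass at most
$C(\sum_{j>J}H_j+e^{-R^3})$. Therefore
\[
\Var_{\pi_s}(\varphi)\le e^{(1+o(1))\tau_J/c}\,\En(\varphi)
+e^{-(m+o(1))\tau_J}\|\varphi\|_\infty^2 .
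\]
As $\tau_{J+1}\sim\tau_J$, this proves (ii).

\subsubsection{Proof of the oscillation}

From any initial value, $z_1\in U_{j_0}$ with positive probability. We work on
this event. We have $t_k=c\log k+O(1)$. So the last index $n_j$ such that
$t_{n_j}\le\tau_j+h_j$ satisfies $n_j\asymp e^{(\tau_j+h_j)/c}$.

We say that stage $j$ \emph{succeeds} if the chain, after entering $U_j$,
leaves it by a jump to $U_{j+1}$ at an iteration $k_j$ such that
$|t_{k_j}-\tau_j|\le h_j$. We put $k_j=1$ for $j<j_0$. Suppose that all stages
before $j$ have succeeded. Stage $j$ can then fail in four ways.

\emph{The chain moves out of $U_{j-1}\cup U_j\cup U_{j+1}$ by iteration $n_j$.}
By (P4), this has conditional probability at most $n_je^{-2\tau_j/c}$.

\emph{It jumps to $U_{j+1}$ too early.} By (P1), the probability is at most
$Ce^{(\tau_j-h_j)/c}\varrho_jQ_j=Ce^{-h_j/c}$.

\emph{It returns to $U_{j-1}$ by iteration $n_j$.} On $U_j$ we have
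$y_{j-1}(S(z))\ge1$. While the chain is in $U_j$, it follows that
$y_{j-1}(s_k)\ge1-\exp(t_{k_{j-1}}-t_k)$. This exceeds $2\epsilon_{j-1}$ once
$t_k-t_{k_{j-1}}\ge4\epsilon_{j-1}$, which takes at most
$C\epsilon_{j-1}n_{j-1}$ iterations. We use (P1) for these iterations and (P2)
for the others. By \eqref{eq:scales}, the probability is at most
\[
C\epsilon_{j-1}n_{j-1}Q_{j-1}+Cn_jQ'_{j-1}/\varrho_{j-1}
\le Ce^{-h_{j-1}/c}+\exp\bigl(Cj^{1/2}-j^{3/4}/C\bigr).
\]

\emph{It is still in $U_j$ at iteration $n_j$.} The vertices
$e_{j-m+1},\dots,e_j$ have the same coordinate $i_j$, and
$t_{k_{j-m}}\le\tau_{j-m}+h_j$. So, as long as the chain is in $U_j$ and
$t_k\ge\tau_j$,
\[
y_j(s_k)\le2e^{\tau_{j-m}+h_j-\tau_j}+e^{m-j}\le\epsilon_j .
\]
By (P3), the chain then leaves $U_j$ within any two iterations with conditional
probability at least $\varrho_jQ_j/(Cj^2)$. It entered $U_j$ before $t_k$
reached $\tau_j$, and there are at least $n_j/2$ indices $k\le n_j$ with
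$t_k\ge\tau_j$. The probability of staying is thus at most
$\exp(-e^{h_j/c}/(Cj^2))$.

These four bounds are summable in $j$. For $j_0$ large, all the stages succeed
with conditional probability at least $1/2$. On this event
$t_{k_j}-t_{k_{j-1}}\to\infty$, so $s_{k_j-1}-e_j\to0$. All the points
$e_j/(2m)$ are then limit points of $(\theta_k)$, whereas $\mathcal L$ is a
single point. This proves (iii). \qed

\subsection{Proof of Corollary \ref{cor:bme}}
\label{app:bme}

Here $\mu$ is the Lebesgue measure on $\R^{nr}$, and $S$ has the real analytic
components
\[
S_1=\sum_i\mathbf K(z_i)^Ty_i,\qquad S_2=\sum_i\mathbf K(z_i)^T\mathbf K(z_i),
\qquad S_3=\sum_iz_iz_i^T .
\]
We read $S$ in its affine hull. The natural parameter is
$(\alpha/\sigma^2,-\alpha\alpha^T/(2\sigma^2),-\Gamma^{-1}/2)$. Since $S_1$ and
$S_2$ are bounded, (H1) holds. For $s=(s^{(1)},s^{(2)},s^{(3)})\in\Cv$, the
M-step is
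\[
\alpha(s)=(s^{(2)}+\sigma^2\Sigma_p^{-1})^{-1}
(s^{(1)}+\sigma^2\Sigma_p^{-1}\mu_p),\qquad
\Gamma(s)=\frac{s^{(3)}+a_g\Sigma_g}{n+a_g}.
\]
This gives (H2), and shows that $\alpha(s)$, $\Gamma(s)^{-1}$ and $\phi_s$ are
bounded on $\Cv$. The density of the images given $z$ therefore lies between
two positive constants, uniformly in $(s,z)$.

It follows that $g(s)\le C(\det\Gamma(s))^{-a_g/2}\le C(1+|s|)^{-a_g/2}$. The
affine map $s\mapsto\Gamma(s)$ sends the affine hull of $\Cv$ onto the
symmetric matrices, and its fibres in $\Cv$ are uniformly bounded. Since
$\Gamma(s)^{-1}$ is bounded,
\[
\int_\Cv g(s)\,ds\le C\int_{\Gamma>0}(\det\Gamma)^{-a_g/2}
e^{-\mathrm{tr}\,\Gamma^{-1}}d\Gamma .
\]
This inverse Wishart integral is finite for $a_g>2r$. Hence (H4) holds.

In the standardized variables, the posterior is the standard Gaussian density
times a function lying between two positive constants independent of $s$. So
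(T) holds with $\Phi(x)=x$, and the constants of (T) and \eqref{eq:sandwich}
are uniform over $\Cv$. Assumption (S) is invariant under a change of
variables, and Proposition~\ref{prop:mix} gives $\beta_\Cv(a)=0$ for large $a$.
In the original variables the sampler is still of Gaussian type. We conclude by
Theorem~\ref{th:cv}(i) and (ii). \qed

\end{document}
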